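# LARGE STEPS REMOVE THE NON-CONVEXITY THRESHOLD: RANDOMLY INITIALIZED PROJECTED GRADIENT DESCENT FOR ℓp SPARSE RECOVERY WITH 2/3 < p < 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for the generalized gradient method in sparse recovery require the non-convexity of the penalty to lie below a threshold. We show that large step sizes make this threshold unnecessary for the penalties $(|t|+\epsilon)^p$ with $2/3<p<1$. The result is uniform in $\epsilon\ge0$. It therefore includes the unsmoothed $\ell_p$ penalty, for which every basic feasible solution is a local minimum. The algorithm is the projected method with a fixed penalty, a random initial point and geometrically decreasing steps. Suppose that the matrix is $M\times N$ Gaussian, $M/N\in(0,1/2]$ is fixed, and the sparsity is below a small constant multiple of $N$. Then the method reaches relative error $\tau$, up to a noise term, in $O(\log(1/\tau))$ iterations, except with probability $O(N^{-c}\log(1/\tau))$. The general theorem holds for deterministic matrices under two null space conditions. With small steps, the same method can be trapped from the same initial points. The proof treats the iteration as a piecewise expanding map and controls how close its iterates come to the coordinate hyperplanes.

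***Index Terms***— Sparse recovery, weak convexity, $\ell_p$ minimization, large step size, convergence analysis.

## 1. INTRODUCTION

Sparse recovery asks for a $K$-sparse vector $x^*\in\mathbb R^N$ from the measurements

$$y=Ax^*+\mathbf e,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ has rank $M<N$ and $\mathbf e$ is noise. A standard approach minimizes a non-convex penalty $J$, such as $\|x\|_p^p$ with $p<1$, subject to the data [3, 4]. Global minimizers of this problem are known to be accurate, but local minimizers abound. For the $\ell_p$ penalty, every basic solution of $Ax=y$ is one [5]. A Gaussian matrix and a nonzero signal give at least $\binom{N-1}{M}$ of them.

Chen and Gu [1, 2] asked when a simple descent method travels all the way from its initialization to $x^*$. They proved that the generalized gradient method does so if the non-convexity of $J$ is below a threshold of order $1/\|x(0)-x^*\|_2$. Their condition excludes spurious stationary points from the region that the iterates visit. Later work either follows the same principle [6, 7] or changes the objective gradually [8, 9]. Reweighted least squares has a global linear rate for $p=1$ [10], whereas the rate in [11] for $p<1$ is local. We know of no published result showing that gradient descent on the $\ell_p$ penalty itself, with $p<1$, finds the sparse signal from a distant starting point.

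This paper gives such a result for $2/3<p<1$, for the projected method of [2] with a random start. The spurious minima remain, and the penalty is never modified. We use instead a property of the discrete iteration: a gradient step on a concave function increases distances. Large steps therefore keep the law of the iterate spread out, and few entries come close to the singularity of $J$. At such points the gradient makes progress toward $x^*$.

## 2. PRELIMINARY

Write $\|\cdot\|$ for the Euclidean norm, $A^\dagger$ for the pseudo-inverse, and $P$ for the orthogonal projection onto the null space $\mathcal N(A)$. Let $V=\{x:Ax=y\}$. Integrals without a domain are over $V$, with respect to its Lebesgue measure.

### 2.1. Null Space Margin

**Definition 1.** *The matrix $A$ has margin $m>0$ at order $K$ if*

$$\|z_{S^c}\|_1-\|z_S\|_1\ge\sqrt m\,\|z\|\tag{2}$$

*for all $z\in\mathcal N(A)$ and all $S$ with $\#S\le K$. We set $\theta=m/N\in(0,1]$.*

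A margin exists exactly when the $\ell_1$ null space constant is less than one. By [2, Theorem 2], this is the hypothesis $\gamma(J,A,K)<1$ of [1].

### 2.2. Spread Null Spaces

**Definition 2.** *For $\beta\in(0,1)$, the matrix $A$ is $\beta$-spread if $\beta N\ge2$ and*

$$\|Pv\|\ge\beta\|v\|\qquad\text{whenever }\|v\|_0\le\beta N.\tag{3}$$

Gaussian matrices with $M\le N/2$ have both properties. There are absolute constants $C,\beta$ such that, for large $N$ and with probability at least $1-C\mathrm e^{-M/C}$, the following hold.

1. The matrix is $\beta$-spread. This is the restricted isometry property of the random projection $\sqrt{N/(N-M)}\,P$ [12].
2. Every $z\in\mathcal N(A)$ satisfies $\|z\|_1\ge2\sqrt m\|z\|$ with $m=M/(C\log(N/M))$ [13]. Hence (2) holds for $K\le m/4$.

## 3. MAIN CONTRIBUTION

The analysis has two parts. Lemmas 1–4 show that the iterates stay away from the coordinate hyperplanes, and make no use of sparsity. Lemma 5 turns this into progress toward $x^*$. The outcome is Theorem 1.

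### 3.1. Penalty and Algorithm

Fix $p\in(2/3,1)$ and $\epsilon\ge0$, and put

$$q=1-p,\qquad \mu=\frac{1-3q}{1+3q}\in(0,1),\qquad J(x)=\frac1p\sum_{j=1}^N\big((|x_j|+\epsilon)^p-\epsilon^p\big).$$

The generalized gradient $\nabla J(x)$ has entries $\operatorname{sign}(x_j)(|x_j|+\epsilon)^{-q}$, taken to be zero when $x_j=0$. The projected generalized gradient method starts in $V$ and iterates

$$x(n+1)=x(n)-\kappa_nP\nabla J(x(n)).\tag{4}$$

For $\epsilon>0$, the penalty belongs to the weakly convex class of [1], with non-convexity $-\rho/\alpha=q/(2\epsilon)$. If the initial distance is $M_0$, the threshold of [1, 2] requires $M_0/\epsilon\le2/(5q)$. The case $\epsilon=0$ is the $\ell_p$ penalty, whose non-convexity is infinite.

### 3.2. Convergence Analysis

Throughout, $A$ is $\beta$-spread. Let $k_*=\lfloor\beta N/2\rfloor\ge\beta N/4$ and $a=\frac32(1+\mu)$. Note that $a\le3$ and $2qa=1-\mu$.

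**Definition 3.** *A point $x$ is $r$-regular if, for $1\le k\le k_*$, the $k$th smallest of the numbers $|x_j|+\epsilon$ is at least $r(k/k_*)^a$.*

Let $\mathcal C(L)$ be the set of integrable functions $g:V\to[0,\infty)$ such that $g(x)\le\mathrm e^{L\|x-x'\|}g(x')$ for all $x,x'$. Such functions put little mass on points with many small entries.

**Lemma 1.** *Let $g\in\mathcal C(L)$, $1\le k\le k_*$ and $\tau\ge0$. The set $\Omega$ of points having at least $k$ entries of modulus at most $\tau$ satisfies*

$$\int_\Omega g\le\left(\frac{\mathrm e^2NL\tau}{\beta k^{3/2}}\right)^k\int g.$$

*Proof.* See Section 4.1. □

Next we describe one step, of size $\kappa$. For $s\in\{\pm1\}^N$, define

$$V_s=\{x\in V:s_jx_j+\epsilon>0\text{ for all }j\},\qquad T_sx=x-\kappa P\big(s_j(s_jx_j+\epsilon)^{-q}\big)_{j=1}^N .$$

On points with sign pattern $s$, the map $T_s$ is the step (4). When $\epsilon>0$, it continues that step slightly beyond the orthant. Let $D_s(x)$ be its Jacobian determinant on $V$.

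**Lemma 2.** *If $V_s$ is nonempty, the following hold.*

*1) $T_s$ is a diffeomorphism of $V_s$ onto $V$, and $\|T_sx'-T_sx\|\ge\|x'-x\|$ for $x,x'\in V_s$.*

*2) Let $x\in V$ be $r$-regular with sign pattern $s$, and let $\kappa\ge r^{1+q}$. For every $x'\in V_s$,*

$$\log\frac{D_s(x')}{D_s(x)}\le b\sqrt{\|T_sx'-T_sx\|^2-\|x'-x\|^2},\qquad b=\frac4{\beta q}\sqrt{\frac N{\kappa r^p}}.\tag{5}$$

*Proof.* See Section 4.2. □

Inequality (5) says that the Jacobian can grow only along directions that the step expands. Since $x'$ need not be regular, the inequality can be used to propagate an upper bound on the density. Let $\sigma(x)=\#\{j:|x_j|<\epsilon\}$.

**Lemma 3.** *Take a measure on $V$ with density at most $g\in\mathcal C(L)$. Discard the points that are not $r$-regular, and move the others by one step of size $\kappa\ge r^{1+q}$. The resulting measure has density at most some $g^+\in\mathcal C(\sqrt{L^2+b^2})$ with*

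$$\int g^+\le\int2^{\sigma(x)}g(x)\,dx.\tag{6}$$

*Proof.* See Section 4.3. □

Lemmas 1 and 3 sustain each other. A smooth density bound makes the iterate regular, and regularity keeps the bound smooth.

**Lemma 4.** *There is $c_0=c_0(\beta)\in(0,1)$ with the following property. Let $\eta\in(0,1)$ and $r_n=r_0(1-\eta/4)^n$. Let $x(0)$ be uniform on a ball in $V$ of radius at least $\sqrt Nr_0/c_0$. Suppose that*

$$r_n^{1+q}\le c_0q^2\eta\,\kappa_n\qquad\text{and}\qquad\epsilon\le\eta^{3/\mu}r_n\qquad\text{for all }n<n_0.\tag{7}$$

*Then, with probability at least $1-n_0N^{-3\mu/2}$, the iterate $x(n)$ is $r_n$-regular for all $n<n_0$.*

*Proof.* See Section 4.4. □

The first condition in (7) is a *lower* bound on the step size. We now bring in the signal. Let $S$ be its support, and put $x^\circ=x^*+A^\dagger\mathbf e\in V$ and $\nu=\|A^\dagger\mathbf e\|$.

**Lemma 5.** *Assume (2) and $\#S\le K$. Let $x\in V$, $u>0$, $\eta\in(0,1)$, $R=\sqrt m\,u$ and $v=(u+\epsilon)^q\nabla J(x)$. Suppose that*

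$$\eta\max\{N,\|v\|^2\}\le\frac m4,\qquad\sum_{j\in S}(|v_j|-1)_+^2\le\frac m{36}.\tag{8}$$

*If $\|x-x^\circ\|\le R$ and $\nu\le\sqrt\eta R/10$, then $\|x-\eta uPv-x^\circ\|\le(1-\eta/4)R$.*

*Proof.* See Section 4.5. □

It remains to choose steps that satisfy both (7) and (8). For a small constant $c$, define

$$\eta_1=(c\mu\theta)^{1/\mu},\qquad\eta_2=\eta_1^{1/\mu^2},\qquad\omega=(cq^2\eta_1^2)^{1/(1+q)},\qquad\Gamma=\omega^{-1}\eta_1^{-3/\mu}.$$

None of these depends on $\epsilon$. Given any bound $M_0\ge\|x^*\|$, set $u_0=2M_0/\sqrt m$ and

$$\kappa_n=\eta(n)\,u_n(u_n+\epsilon)^q,\qquad u_{n+1}=\Big(1-\frac{\eta(n)}4\Big)u_n,\qquad\eta(n)=\begin{cases}\eta_1,&u_n\ge\Gamma\epsilon,\\ \eta_2,&u_n<\Gamma\epsilon.\end{cases}\tag{9}$$

Let $n_1$ be the number of indices with $u_n\ge\Gamma\epsilon$. For $\epsilon=0$, we have $n_1=\infty$ and $\kappa_n$ is a geometric sequence. For $\epsilon>0$, we have $n_1\le1+4\eta_1^{-1}\log_+(u_0/\epsilon)$.

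**Theorem 1.** *(Convergence for arbitrary non-convexity) For every $\beta\in(0,1)$ there are $c,c'>0$ such that the following holds. Let $A$ be $\beta$-spread with margin $m$ at order $K$. Let $\|x^*\|_0\le K$, $\|x^*\|\le M_0$, $p\in(2/3,1)$ and $\epsilon\ge0$. Assume that*

$$\text{(a)}\quad K\le\eta_2N\qquad\text{or}\qquad\text{(b)}\quad1-p\le\frac{c'\sqrt\theta}{\log(\mathrm e/\theta)}.$$

*Draw $x(0)$ uniformly from the ball in $V$ with center $A^\dagger y$ and radius $M_0$, and run (4) with the steps (9). Then, for any $n_0\in\mathbb N\cup\{\infty\}$, with probability at least $1-\min\{n_0,n_1\}N^{-3\mu/2}$,*

$$\|x(n)-x^*\|\le2M_0\Big(1-\frac{\eta_2}4\Big)^n+\frac{31}{\eta_2}\|A^\dagger\mathbf e\|\qquad\text{for all }n\le n_0.\tag{10}$$

*Proof.* See Section 4.6. □

The hypotheses and the bound (10) do not involve the non-convexity. Alternative (a) covers every $p>2/3$. Alternative (b) covers every sparsity level allowed by the null space condition of [1], provided $p$ is close enough to one. The steps do not depend on the noise level.

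For $\epsilon>0$ we may take $n_0=\infty$, which gives exact linear convergence without noise. If $\theta$ and $p$ are fixed, the success probability tends to one whenever $\log_+(M_0/\epsilon)=o(N^{3\mu/2})$. The threshold of [1, 2] allows only $M_0/\epsilon=O(1)$. For $\epsilon=0$ the horizon must be finite, and the theorem yields any relative accuracy $\exp(-o(N^{3\mu/2}))$.

**Corollary 1.** *Let $A$ be Gaussian with $M\le N/2$, and suppose that the two properties listed in Section 2.2 hold. Let $\epsilon\ge0$ and $\tau\in(0,1/2)$. In each of the following cases, the method reaches error $\tau M_0+31\eta_2^{-1}\|A^\dagger\mathbf e\|$ for any given $K$-sparse signal of norm at most $M_0$.*

*1) The ratio $M/N$ and the exponent $p\in(2/3,1)$ are fixed, and $K/N$ is below a positive constant depending on them. Then $O(\log(1/\tau))$ iterations suffice, and the failure probability is $O(N^{-3\mu/2}\log(1/\tau))$.*

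*2) For a sufficiently large absolute constant $C'$, we have $0<1-p\le1/(C'\log(N/M))$ and $M\ge C'K\log(N/M)$. Then $O(\frac NM\log\frac NM\log\frac1\tau)$ iterations suffice, and the failure probability is $O(N^{-1/4}\log(1/\tau))$.*

*Proof.* Condition (a) implies $K\le m/4$, so it is enough to check (a). In case 1), $\eta_2$ is a constant. In case 2), $\mu\ge5/6$ and $\mu^{-3}=1+O(1/\log(\mathrm e/\theta))$. Hence $\eta_2$ is at least a constant multiple of $\theta$, and $\theta\ge1/N$. □

Case 2) has the optimal order of measurements for stable recovery. The next result shows that the large steps are essential.

**Proposition 1.** *(Small steps do not repair a wrong sign) Fix $A$, $y$, $p$ and $\tau>0$. For every sufficiently small $\epsilon>0$ there is $\bar\kappa>0$ with the following property. If $0<\kappa_n\le\bar\kappa$ for all $n$, and $x(0)\in V$ has $x_i(0)\le0$, then $x_i(n)\le\tau$ for all $n$.*

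*Proof.* See Section 4.7. □

Apply this with $x_i^*>0$ and $\tau=x_i^*/2$. When $M_0$ is large, the initial point of Theorem 1 has $x_i(0)\le0$ with probability close to $1/2$. From all such points, small steps leave an error of at least $x_i^*/2$ forever.

### 3.3. Discussion

Lemma 5 adapts the distance argument of [1, 2], with geometric steps as in [6]. The new ingredient is the control of the trajectory in Lemmas 2–4.

That large steps can avoid local minima has been observed before. Kleinberg, Li and Yuan [14] rely on gradient noise. Kong and Tao [15] relate deterministic large steps on multiscale functions to a Gibbs law. They assume that a nondegenerate invariant distribution exists and give no rate for the deterministic map. Mohtashami, Jaggi and Stich [16] bound the probability of visiting a set of small volume, with a factor exponential in the dimension. Here the initial point is the only source of randomness, and the bound improves with the dimension.

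Bounded distortion and cones of log-Lipschitz densities are classical tools for expanding maps [17, 18]. We combine them with a one-sided distortion bound and a Lipschitz envelope, so that they apply to a singular map in high dimension. Part 1) of Lemma 2 parallels the work of Aomoto and Forrester [19] on the logarithmic case.

The result has limits. It concerns the projected iteration, which corresponds to infinite weight on the least squares term of [1]; finite weights are not covered. It does not enlarge the set of signals recoverable by $\ell_1$ minimization. The constants are far from practical, and no simulations are reported. Finally, the restriction $p>2/3$ comes from the proof, and we do not know whether it is necessary.

## 4. PROOF

### 4.1. Proof of Lemma 1

*Proof.* Fix an index set $B$ of size $k$. The map $z\mapsto z_B$ from $\mathcal N(A)$ to $\mathbb R^B$ has adjoint $v\mapsto Pv$. By (3), it has a linear right inverse of norm at most $1/\beta$. Translating along this right inverse shows that the marginal $g_B$ of $g$ in the variable $x_B$ satisfies

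$$g_B(v)\le\mathrm e^{L\|v-v'\|/\beta}g_B(v').$$

On the cube with center $v$ and half-side $l=\beta\sqrt k/L$, we thus have $g_B\ge\mathrm e^{-k}g_B(v)$. Hence $g_B(v)\le(\mathrm e/2l)^k\int g$. Multiply by the volume $(2\tau)^k$ and by the number $\binom Nk\le(\mathrm eN/k)^k$ of sets $B$. □

### 4.2. Proof of Lemma 2

*Proof.* For $x,x'\in V_s$, put

$$t_j=s_jx_j+\epsilon,\quad t_j'=s_jx_j'+\epsilon,\quad\Delta=x'-x,\quad\xi_j=s_j\big(t_j^{-q}-(t_j')^{-q}\big),\quad E_j=\xi_j\Delta_j\ge0.$$

Since $T_sx'-T_sx=\Delta+\kappa P\xi$ and $P\Delta=\Delta$,

$$W^2:=\|T_sx'-T_sx\|^2-\|\Delta\|^2=2\kappa\sum_jE_j+\kappa^2\|P\xi\|^2.\tag{11}$$

Thus $T_s$ does not decrease distances, and in particular it is injective.

Given $w\in V$, minimize the continuous coercive function $\frac12\|x-w\|^2-\frac\kappa p\sum_jt_j^p$ over the closure of $V_s$. At a boundary point, its derivative toward any point of $V_s$ is $-\infty$. The minimizer therefore lies in $V_s$, and stationarity there reads $T_sx=w$.

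Let the columns of $Z$ be an orthonormal basis of $\mathcal N(A)$. By the Cauchy–Binet formula,

$$D_s(x)=\sum_{\#I=N-M}\det(Z_I)^2\prod_{j\in I}\big(1+\kappa qt_j^{-1-q}\big)\ge1,\tag{12}$$

where $Z_I$ consists of the rows indexed by $I$. This proves 1).

For 2), rescale $(x,\epsilon,\kappa)$ to $(x/r,\epsilon/r,\kappa/r^{1+q})$, which leaves both sides of (5) unchanged. We may then assume $r=1$ and $\kappa\ge1$. Put $\lambda_j=\log_+(t_j/t_j')$ and $X=W/\sqrt{N\kappa}$. From (12) and (11),

$$\log\frac{D_s(x')}{D_s(x)}\le(1+q)\sum_j\lambda_j,\qquad\sum_jE_j\le NX^2,\qquad\|P\xi\|\le\sqrt NX.\tag{13}$$

In particular $\sum_j\sqrt{E_j}\le NX$. Let $B=\{j:t_j<1\}$. By regularity, $\#B<k_*$.

*Indices outside $B$.* If $\lambda_j>0$, then

$$E_j=t_j^p(\mathrm e^{q\lambda_j}-1)(1-\mathrm e^{-\lambda_j})\ge(\mathrm e^{q\lambda_j}-1)(1-\mathrm e^{-q\lambda_j})\ge q^2\lambda_j^2.$$

Hence $q\sum_{j\notin B}\lambda_j\le NX$.

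If $t_j'\ge1/2$, then $|\xi_j|\le q2^{1+q}|\Delta_j|\le|\Delta_j|$, so $|\xi_j|\le\sqrt{E_j}$. If $t'_j<1/2$, then $|\Delta_j|\ge1/2$, so $|\xi_j|\le2E_j$. Consequently $\|\xi_{B^c}\|_1\le N(X+2X^2)$.

*Indices in $B$.* Let $B'$ consist of $B$ and the indices of the $k_*$ largest $|\xi_j|$ outside $B$. Then $\#B'\le\beta N$ and $\|\xi_{(B')^c}\|\le\|\xi_{B^c}\|_1/\sqrt{k_*}$. By (3),

$$\|\xi_B\|_1\le\sqrt{k_*}\,\|\xi_{B'}\|\le\frac{\sqrt{k_*}}\beta\big(\|P\xi\|+\|\xi_{(B')^c}\|\big)\le\frac{2N}\beta(X+X^2).$$

For $j\in B$ we have $|\xi_j|\ge\mathrm e^{q\lambda_j}-1$. Concavity of the logarithm gives

$$q\sum_{j\in B}\lambda_j\le N\log\Big(1+\frac2\beta(X+X^2)\Big)\le\frac{2NX}\beta.$$

Altogether $\sum_j\lambda_j\le3NX/(\beta q)$. Since $1+q\le4/3$, (13) yields (5). □

### 4.3. Proof of Lemma 3

*Proof.* By (3), no coordinate is constant on $V$, so the points with a zero entry form a null set. Let $\mathcal R_s$ be the set of $r$-regular points of $V$ with sign pattern $s$, and let $L^+=\sqrt{L^2+b^2}$. For each nonempty $\mathcal R_s$, define

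$$g_s(w)=\sup_{x\in\mathcal R_s}\frac{g(x)}{D_s(x)}\,\mathrm e^{-L^+\|w-T_sx\|},\qquad w\in V.$$

Taking $w=T_sx$ shows that $g_s$ dominates the density transported from $\mathcal R_s$. Also $g_s(w)\le\mathrm e^{L^+\|w-w'\|}g_s(w')$.

By Lemma 2, each $w\in V$ equals $T_sx'$ for a unique $x'\in V_s$. For $x\in\mathcal R_s$, (5) and the Cauchy–Schwarz inequality give

$$\frac{g(x)}{D_s(x)}\le\mathrm e^{L\|x-x'\|+bW}\frac{g(x')}{D_s(x')}\le\mathrm e^{L^+\|w-T_sx\|}\frac{g(x')}{D_s(x')}.$$

Thus $g_s(T_sx')\le g(x')/D_s(x')$, and a change of variables gives $\int g_s\le\int_{V_s}g$.

Set $g^+=\sum_sg_s$. If $x\in V_s$ and $|x_j|\ge\epsilon$, then $s_j=\operatorname{sign}(x_j)$. So $x$ lies in at most $2^{\sigma(x)}$ of the sets $V_s$, which proves (6). □

### 4.4. Proof of Lemma 4

*Proof.* Put

$$Q=2^{4/\beta},\quad\delta=\frac1{27Q},\quad c_1=\frac{\delta\beta(\beta/4)^{3/2}}{\mathrm e^2},\quad c_0=\frac{c_1^2\beta^2}{32},\quad L_n=\frac{c_1\sqrt N}{r_n}.$$

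For $g\in\mathcal C(L_n)$, Lemma 1 becomes

$$\int_\Omega g\le\Big(\delta\,\frac\tau{r_n}\Big(\frac{k_*}k\Big)^{3/2}\Big)^k\int g.\tag{14}$$

We construct $g_n\in\mathcal C(L_n)$ dominating the density of $x(n)$ on the event that all earlier iterates are regular. Write $G_n=\int g_n$.

*Construction.* Let $\mathcal B$ be the initial ball and $\varrho$ its radius. Take $g_0(x)=\mathrm e^{-L_0\operatorname{dist}(x,\mathcal B)}/\operatorname{vol}\mathcal B$. Since $L_0\ge2N/\varrho$,

$$G_0=\int_0^\infty L_0\mathrm e^{-L_0t}(1+t/\varrho)^{N-M}dt\le2.$$

By (7), the constant $b$ at step $n$ satisfies $b^2\le\eta L_n^2/2\le L_{n+1}^2-L_n^2$. Lemma 3 therefore supplies $g_{n+1}$.

*Growth of the mass.* Since $Q^{k_*}\ge2^N$, we have $2^\sigma\le\sum_{k=0}^{k_*}Q^k\mathbf 1\{\sigma\ge k\}$. Put $z_n=\frac19k_*(\epsilon/r_n)^{2/3}$. Then (6) and (14), with $\tau=\epsilon$, give

$$G_{n+1}\le G_n\Big(1+\sum_{k\ge1}(z_n/k)^{3k/2}\Big)\le G_n\Big(\sum_{k\ge0}\frac{z_n^k}{k!}\Big)^{3/2}=G_n\mathrm e^{3z_n/2}.$$

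As $z_{n-1}\le(1-\eta/6)z_n$, it follows that

$$G_n\le2\exp\big(\eta^{-1}k_*(\epsilon/r_n)^{2/3}\big).\tag{15}$$

*Probability of a first failure at time $n$.* Suppose that Definition 3 fails at the index $k$. Then at least $k$ entries have modulus at most $\tau=r_n(k/k_*)^a$. This is possible only if $\epsilon<\tau$, that is, $k>k_*(\epsilon/r_n)^{1/a}$.

Now $\frac23-\frac1a=\frac{2\mu}{3(1+\mu)}\ge\frac\mu3$. For such $k$, (7) gives

$$k_*(\epsilon/r_n)^{2/3}\le k(\epsilon/r_n)^{\mu/3}\le k\eta,$$

so $G_n\le2\mathrm e^k$ by (15). Apply (14) and use $a-\frac32=\frac32\mu$. The probability of a first failure at time $n$ is at most

$$2\sum_{k=1}^{k_*}(\mathrm e\delta)^k\Big(\frac k{k_*}\Big)^{3\mu k/2}\le2k_*^{-3\mu/2}\sum_{k\ge1}k^{3/2}(\mathrm e\delta)^k\le4\mathrm e\delta\Big(\frac4\beta\Big)^{3/2}N^{-3\mu/2}\le N^{-3\mu/2}.$$

Summing over $n<n_0$ completes the proof. □

### 4.5. Proof of Lemma 5

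*Proof.* Let $h=x-x^\circ\in\mathcal N(A)$ and $d=A^\dagger\mathbf e$, so that $d\perp h$. For $x_j\ne0$,

$$|v_j|\ge(1+|x_j|/u)^{-q}\ge1-q|x_j|/u.$$

For $j\notin S$ we have $x_j=h_j+d_j$, and hence

$$h_jv_j\ge|h_j|-qx_j^2/u-|d_j|(1+|v_j|).$$

For $j\in S$ we have $h_jv_j\ge-|h_j|-|h_j|(|v_j|-1)_+$. Sum these bounds, using (2), (8) and $\|x_{S^c}\|^2\le\|h\|^2+\nu^2$:

$$h^{\mathrm T}v\ge\frac56\sqrt m\|h\|-\frac qu(\|h\|^2+\nu^2)-\nu\sqrt{m/\eta}\ge\sqrt m\Big(\frac{\|h\|}2-\frac R8\Big).$$

The last step uses $q\le1/3$, $\|h\|\le R$ and $\nu\le\sqrt\eta R/10$. Therefore

$$\|h-\eta uPv\|^2\le\|h\|^2-\eta R\|h\|+\frac\eta2R^2.$$

The right side is convex in $\|h\|\in[0,R]$. At both endpoints it is at most $(1-\eta/2)R^2\le(1-\eta/4)^2R^2$. □

### 4.6. Proof of Theorem 1

*Proof.* Choose $c\le c_0/2$ with $10\sqrt c\le1/36$. Then $\omega\le\eta_1\le c\theta$, $\eta_2\le\eta_1$ and $\Gamma\ge1/\omega\ge1$. We also have $2q/(1+q)\le1/2$, $q^{-4q}\le5$ and $(1-3q)/(1+q)\ge\mu$. These give

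$$\eta_1\omega^{-2q}\le5c^{-1/2}\eta_1^{(1-3q)/(1+q)}\le5\sqrt c\,\mu\theta.\tag{16}$$

*Regularity.* Apply Lemma 4 with $\eta=\eta_1$ and $r_n=\omega u_n$ for $n<\min\{n_0,n_1\}$. Both conditions in (7) follow from (9) and the definitions of $\omega$ and $\Gamma$. The radius is large enough because $\sqrt Nr_0=2M_0\omega/\sqrt\theta\le c_0M_0$. From now on, we work on the event that all these iterates are regular.

*Size of the gradient.* Fix $n<n_0$ and let $v=(u_n+\epsilon)^q\nabla J(x(n))$. We verify (8) with $\eta=\eta(n)$.

If $n<n_1$, then $\epsilon\le u_n$. By regularity, the $l$th largest $|v_j|$ is at most $(2/\omega)^q(N/l)^{qa}$ for every $l\le N$. Using $2qa=1-\mu$ and (16), we obtain for every index set $I$

$$\|v_I\|^2\le\frac{2N\omega^{-2q}}\mu\Big(\frac{\#I}N\Big)^\mu\le\frac m{36\eta_1}\Big(\frac{\#I}N\Big)^\mu.\tag{17}$$

If $n\ge n_1$, then $u_n<\Gamma\epsilon$, so $|v_j|\le(2\Gamma)^q$ for all $j$. A direct calculation gives $1+6q/\mu\le\mu^{-2}$. Hence (16) yields

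$$\|v_I\|^2\le2\,\#I\,\omega^{-2q}\eta_1^{-6q/\mu}\le\frac m{36\eta_2}\cdot\frac{\#I}N.\tag{18}$$

Taking $I$ to be the full index set proves the first part of (8). Under (a), we have $K/N\le\eta_2$ and $(K/N)^\mu\le\eta_1$, so taking $I=S$ proves the second part.

Under (b), take $c'\le1/12$, so that $\mu\ge3/5$. Then $\log(2\Gamma)\le C\log(\mathrm e/(q\theta))$, where $C$ denotes constants depending only on $\beta$. Thus

$$\chi:=q\log(2\Gamma)+3q\le Cc'\log(\mathrm e/c')\sqrt\theta.$$

In both ranges of $n$, the $l$th largest $|v_j|$ is at most $(2\Gamma)^q(N/l)^{3q}$. Using $\mathrm e^z-1\le z\mathrm e^z$,

$$\sum_j(|v_j|-1)_+^2\le N\int_0^1\big((2\Gamma)^qt^{-3q}-1\big)^2dt\le N\chi^2\mathrm e^{2\chi}\int_0^1\frac{\log^2(\mathrm e/t)}{\sqrt t}\,dt.$$

This is at most $m/36$ when $c'$ is small enough. So (8) holds under either alternative.

*Convergence.* Put $R_n=\sqrt m\,u_n\le2M_0(1-\eta_2/4)^n$. Since $A^\dagger y-x^\circ=-Px^*$, we have $\|x(0)-x^\circ\|\le R_0$. Let $n'$ be the first index, possibly infinite, with $\nu>\sqrt{\eta_2}R_{n'}/10$. By Lemma 5 and induction,

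$$\|x(n)-x^\circ\|\le R_n\qquad\text{for }n\le\min\{n',n_0\}.$$

For $n'\le n<n_0$, the first part of (8) gives

$$\|x(n+1)-x(n)\|\le\tfrac12\sqrt{\eta(n)}\,R_n\le2(R_n-R_{n+1})/\sqrt{\eta_2}.$$

Hence $\|x(n)-x^\circ\|\le3R_{n'}/\sqrt{\eta_2}\le30\nu/\eta_2$ for $n'\le n\le n_0$. Adding $\|x^\circ-x^*\|=\nu$ proves (10). □

### 4.7. Proof of Proposition 1

*Proof.* For an index set $B$, let $V^B=\{x\in V:x_B=0\}$. The finitely many maps $x\mapsto x_B$ are affine. So there are $H\ge1$ and $\varrho_{N+1}\in(0,\tau]$ such that, for all $x\in V$ and all $B$:

- $\operatorname{dist}(x,V^B)\le H\|x_B\|_1$ if $V^B$ is nonempty;
- $\|x_B\|_1>\varrho_{N+1}$ if $V^B$ is empty.

For $k=N,\dots,1$, choose $\varrho_k>0$ so small that

$$\sqrt N\varrho_k\le\frac{\varrho_{k+1}}{2H},\qquad\frac{(2\varrho_k)^{-q}}H\ge1+\sqrt N\Big(\frac{\varrho_{k+1}}{2H}\Big)^{-q}.$$

Let $0<\epsilon\le\varrho_1$. Then $\|\nabla J\|\le\Lambda:=\sqrt N\epsilon^{-q}$. Set $\bar\kappa=\varrho_1\min\{1/2,\Lambda^{-2},(H\Lambda)^{-1}\}$ and

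$$U=\bigcup_{B\ni i}\{x\in V:\operatorname{dist}(x,V^B)\le\varrho_{\#B}\}.$$

We claim that $U$ is invariant. Given $x\in U$, take a set $B$ of the largest size $k$ that places $x$ in $U$. For $j\notin B$, maximality gives $\|x_{B\cup\{j\}}\|_1>\varrho_{k+1}/H$, and so $|x_j|\ge\varrho_{k+1}/(2H)$.

Let $z$ be $x$ minus its projection onto $V^B$. Then $z\in\mathcal N(A)$, $z_B=x_B$, and

$$z^{\mathrm T}\nabla J(x)\ge(2\varrho_k)^{-q}\|x_B\|_1-\sqrt N\Big(\frac{\varrho_{k+1}}{2H}\Big)^{-q}\|z\|\ge\|z\|.$$

After a step of size $\kappa\le\bar\kappa$, the squared distance to $V^B$ is at most $\|z\|^2-2\kappa\|z\|+\kappa\varrho_k\le\varrho_k^2$. This proves the claim.

A step that takes $x_i$ from a nonpositive to a positive value ends with $x_i\le\bar\kappa\Lambda\le\varrho_1/H$. It therefore ends in $U$, where $|x_i|\le\tau$. □

## 5. CONCLUSION

For power penalties with $2/3<p<1$, and under the null space conditions of Theorem 1, the threshold on the non-convexity can be replaced by a lower bound on the step size. From a random start, the projected generalized gradient method then approaches the sparse signal at a linear rate that is uniform in the non-convexity, including the $\ell_p$ penalty itself over a long finite horizon. Smaller exponents and the unprojected iteration remain open.
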